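# GADGETS FOR ARTICULATION SETS IN THE DESIGN OF NETWORKS WITH LOW-CONNECTIVITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Consider a minimum cost network design problem with node types 0, 1 and 2, and an articulation set of size $k$ separating two nodes of type 2. We ask when one side can be replaced by a weighted gadget whose size depends only on $k$. Whatever the other side is, the gadget must preserve, up to an additive constant, every optimum value below an arbitrary prescribed bound. We show that this is always possible exactly for $k\le3$ when node-disjoint paths are required, and exactly for $k\le2$ when edge-disjoint paths are required. Without nodes of type 1, gadgets exist for every $k$, and their worst-case size is $2^{\Theta(k)}$. No size bound exists for the Steiner tree problem when $k\ge3$, or for node types 1 and 2 when $k\ge6$.

---

Grötschel, Monma and Stoer (1992) study cheapest networks in which each node $v$ has a type $r_v\in\{0,1,2\}$, and any two nodes $s,t$ are joined by $\min\{r_s,r_t\}$ edge-disjoint paths (the **2ECON** problem) or node-disjoint paths (the **2NCON** problem). Their Section 2.3, which builds on Prodon, Liebling and Gröflin (1985), treats one side of a two-node articulation set when that side has no node of type 2. The side is replaced by a *gadget* of at most three edges, whose costs encode the values of its partial solutions. They name articulation sets of size 3 between nodes of type 2 as a topic for further work, and expect the difficulty to lie in the number of kinds of partial solutions.

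That number is finite for every size $k$, so a side can always be summarized by a finite table of costs. A gadget does more than a table: the reduced problem is again a network design problem and can be given to the same solver. We ask whether every table that comes from a large graph also comes from a graph of size bounded in $k$.

The obstacle turns out to be the nodes of type 1. An edge that serves only such nodes can be deleted from one partial solution to give another, so the table bounds its cost. In a small gadget, a path of such edges is therefore cheap and can be added to any other partial solution. In a large graph it need not be cheap. Nodes of type 2, in contrast, can be used to enforce an exclusive choice among partial solutions.

The closest earlier decompositions concern two nodes or three edges. Raghavan (2004) solves both problems on series-parallel graphs. Cornuéjols, Naddef and Pulleyblank (1985) decompose the traveling salesman problem along three-edge cuts, and Grötschel, Monma and Stoer announce such a procedure for **2ECON** without details. For other problems, bounded replacement graphs exist for minimum cuts (Hagerup et al. 1998) but not for multicommodity flows (Krauthgamer and Mosenzon 2023). Eppstein and Vazirani (2018) construct them for weighted matchings with three terminals. The general method of protrusion replacement is designed for unweighted problems; see Włodarczyk (2024) for the difficulty with weights, and Kim, Lee and Thilikos (2021) for a weighted special case. We know of no earlier upper or lower bounds on gadgets for general articulation sets of size at least 3 in the problems considered here.

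Section 1 gives the definitions and results. Section 2 constructs a switch that is used throughout. Sections 3 and 4 contain the gadgets, and Section 5 exhibits sides that have no small gadget.

## 1. NOTATION AND STATEMENT OF THE RESULTS

Graphs may have parallel edges but no loops, and costs $c$ are nonnegative. An edge set is identified with the graph formed by its edges and their ends. A graph with at least two nodes is *2-connected* if it is connected, has no bridge and, in the case of **2NCON**, has no articulation node.

A *core* of a network $N$ is a 2-connected subgraph containing all nodes of type 2. If there are at least two such nodes, then $N$ is feasible if and only if it has a core to which every node of type 1 is joined. A feasible network then has a unique maximal core.

A *fan* from $v$ to a node set $U\not\ni v$ consists of two edge-disjoint paths from $v$ to $U$ that meet $U$ only in their ends. For **2NCON** they may have only $v$ in common. We use two standard facts. In a 2-connected graph, every node outside a set $U$ of at least two nodes has a fan to $U$. A 2-connected graph stays 2-connected when we add a path between two of its nodes, or a fan to a set of its nodes.

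A *side* is a graph with costs, types and a set $B$ of $k$ *boundary* nodes. Its other nodes are *interior*, and at least one of them must have type 2. For the Steiner tree problem, a side instead has types 0 and 1 only, and an interior node of type 1. Two sides $H,K$ that share their boundary, including its types, and are otherwise disjoint form an instance $H\oplus K$. Its optimum value is $\operatorname{opt}(H\oplus K)\in[0,\infty]$.

An edge set of a side is *admissible* if it joins every interior node of type 1 to $B$ and contains a fan to $B$ from every interior node of type 2. Both *halves* $N\cap H$ and $N\cap K$ of a feasible network are admissible. Conversely:

> Two admissible halves form a feasible network if their union contains a 2-connected graph through all nodes of $B$. (1)

Let $R\subseteq\{0,1,2\}$, let $H$ be a side with types in $R$, and let $L>0$. A side $\Gamma$ with the same boundary is an *$L$-gadget* for $H$ if there is a constant $\gamma$ such that

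$$\min\{\operatorname{opt}(H\oplus K),L\}=\min\{\operatorname{opt}(\Gamma\oplus K)+\gamma,L\}\tag{2}$$

for all sides $K$ with types in $R$. Except in the Steiner tree problem, $\Gamma$ may use all three types. To reduce a given instance, one takes $L$ larger than its total edge cost, so that a value of at least $L$ signals infeasibility.

Let $g_R(k)$ be the least $g$ such that every side with $k$ boundary nodes and types in $R$ has, for every $L$, an $L$-gadget with at most $g$ edges. If no such $g$ exists, set $g_R(k)=\infty$.

**Theorem 1.** *Let $R=\{2\}$ or $R=\{0,2\}$. For both **2ECON** and **2NCON**, $g_R(k)\le2^{O(k)}$, and for $k\ge4$,*

$$g_R(k)\ge\binom{k-2}{\lfloor (k-2)/2\rfloor}-1 .$$

*The upper bound also holds for $R=\{0,1,2\}$ if all boundary nodes have type 2.*

**Theorem 2.** *Let $R=\{0,1,2\}$.*

a. *For **2NCON**, $g_R(k)$ is finite if and only if $k\le3$.*

b. *For **2ECON**, $g_R(k)$ is finite if and only if $k\le2$. Gadgets of bounded size also exist for sides with three boundary nodes, each of degree 1 in the side.*

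The last statement covers a three-edge cut separating two nodes of type 2: subdivide its edges by boundary nodes of type 0.

**Theorem 3.**

a. *For the Steiner tree problem, $g_{\{0,1\}}(k)=\infty$ for $k\ge3$.*

b. *For **2ECON** and **2NCON**, $g_{\{1,2\}}(k)=\infty$ for $k\ge6$.*

In each infinite case we give sides with $O(n)$ edges whose $L$-gadgets, for suitable $L$, all have at least $n/2$ edges. These sides cannot be shrunk by more than a constant factor.

We do not determine the exact threshold for $R=\{1,2\}$. The cases $3\le k\le5$ for **2ECON** and $4\le k\le5$ for **2NCON** remain open. The theorems concern existence and size, and we have not tried to make the gadgets small enough for practical use.

## 2. A SWITCH BETWEEN PARTIAL SOLUTIONS

The following graph forces a network to choose exactly one of several prescribed patterns. Its building block is a familiar form of the exclusive-or graph of Garey, Johnson and Tarjan (1976). Encoding arbitrary choices by tours is also the idea behind Billera and Sarangarajan (1996).

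**Lemma 1.** *Let $U$ be a node set, let $S_1,\dots,S_m$ be graphs with between 1 and $h$ edges each, let $w_1,\dots,w_m\ge0$, and let $M>0$. There are a graph $\Sigma$ with $O(mh)$ edges, a constant $\sigma$, and edge sets $E_1,\dots,E_m$ of $\Sigma$ with the following properties.*

a. *$\Sigma$ contains $U$ and further nodes, which all have type 2. Each $E_i$ contains all these further nodes and costs $\sigma+w_i$. Up to renaming nodes outside $U$, it is a subdivision of $S_i$.*

b. *Suppose that $\Sigma$ is attached to the rest of an instance only at $U$, and that some node outside $\Sigma$ has type 2. Then every feasible network $N$ satisfies $c(N\cap\Sigma)\ge\sigma$. If $c(N\cap\Sigma)<\sigma+M$, then $N\cap\Sigma=E_i$ for some $i$, and every core of $N$ contains $E_i$.*

We call $\Sigma$ the *switch* with *options* $S_i$ and *weights* $w_i$.

**Proof.** By subdividing edges and renaming, we may assume that all $S_i$ have the same nodes outside $U$. Each still has $O(h)$ edges. Take new nodes $z_0,\dots,z_m$. In each $S_i$ replace one edge $uv$ by the two edges $uz_0$ and $z_mv$, and call the result $S_i'$.

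A *ladder* has two *rails* $a_1a_2a_3a_4$ and $a_1'a_2'a_3'a_4'$, and four *rungs* $a_jo_ja_j'$, where $o_j$ has degree 2. Each rail has one further edge at either end.

For every edge of $S_i'$ take a ladder, and use its first rail in place of that edge. Connect the second rails of all ladders of $S_i'$ in series, consecutive rails sharing an end edge, to form a path from $z_{i-1}$ to $z_i$. Also add a *direct* edge $z_{i-1}z_i$.

Call the ladder nodes and $z_0,\dots,z_m$ *tight*. Each edge costs $M$ times its number of tight ends, and the $i$th direct edge costs $w_i$ more. Let $\sigma$ be $2M$ times the number of tight nodes.

Tight nodes have degree at least 2 in $N$, so $c(N\cap\Sigma)\ge\sigma$. Suppose that $c(N\cap\Sigma)<\sigma+M$. Then all tight nodes have degree exactly 2. No cycle of $N$ consists of tight nodes only, because it would be a component.

All rungs are used. Hence each rail is either *open*, using its two end edges and its middle edge, or *closed*, using its other two edges. Two open rails or two closed rails in one ladder would give a cycle of tight nodes. So exactly one rail is open, and $N$ runs between the ends of that rail through all twelve nodes of the ladder.

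The second rails belonging to $S_i'$ are all open or all closed. Call $i$ *active* if they are closed. The direct edge and the open second rails cannot both be used between $z_{i-1}$ and $z_i$, since they would form a cycle of tight nodes. The degrees of $z_1,\dots,z_{m-1}$, or that of $z_0$ if $m=1$, then show that exactly one of the two is used for every $i$. The degree of $z_0$ shows that exactly one $i$ is active.

Each choice of the active index $i$ determines an edge set $E_i$. It is a subdivision of $S_i$ in which the selected edge runs through $z_0,\dots,z_m$ and all ladders of the other options. The only direct edge it uses is the $i$th, so it costs $\sigma+w_i$. Every edge of $E_i$ has a tight end, which has type 2 and degree 2. Therefore every core contains $E_i$. ∎

## 3. GADGETS FOR ARTICULATION SETS OF ANY SIZE

Fix a side $H$. A *partial solution* is a pair $(F,X)=(N\cap H,C\cap H)$, where $N$ is a feasible network of some $H\oplus K$ with types in $R$, and $C$ is its maximal core. The set $F$ is admissible, and $X$ contains all interior nodes of type 2 of $H$. If there is no partial solution, an isolated node of type 2 gives a gadget, so we assume that there is one.

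To establish (2), it suffices to prove the following for every $K$.

- **(A)** Every feasible $N$ in $H\oplus K$ yields a feasible $N'$ in $\Gamma\oplus K$ with $c(N')+\gamma\le c(N)$.
- **(B)** Every feasible $N'$ in $\Gamma\oplus K$ with $c(N')+\gamma<L$ yields a feasible $N$ in $H\oplus K$ with $c(N)\le c(N')+\gamma$.

An *outer graph* is a graph that has a node outside $B$ and meets the graphs on our side only in nodes of $B$. An example is $C\cap K$.

### 3.1. Skeletons

**Lemma 2.** *Let $X$ be a nonempty edge set such that $X\cup D_0$ is 2-connected for some outer graph $D_0$. There is a nonempty graph $S$ with $O(k)$ edges and the same boundary nodes as $X$ such that, for every outer graph $D$, the graph $S\cup D$ is 2-connected if and only if $X\cup D$ is.*

We call $S$ a *skeleton* of $X$.

**Proof.** For **2ECON**, contract the maximal 2-connected subgraphs of $X$. The result is a forest. Each leaf or isolated node represents a boundary node, since $X\cup D_0$ is connected and bridgeless. Suppress the nodes of degree 2 that represent no boundary node. At most $2k$ nodes remain. Expand each node that represents boundary nodes into a cycle through these nodes and one new node, which takes over the forest edges. None of these operations changes whether the union with $D$ is connected and bridgeless.

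For **2NCON**, mark the boundary nodes and the articulation nodes of $X$. Every block of $X$, bridges included, has at least two marked nodes, since $X\cup D_0$ is 2-connected. The incidence graph of blocks and marked nodes is thus a forest whose leaves are boundary nodes. In particular, its degrees that exceed 2 sum to at most $3k$.

Replace each block by a cycle through its marked nodes, or by one edge if it has only two. A block and its replacement both stay connected when any one node is deleted. So the replacement does not change whether the union with $D$, which has at least three nodes, is 2-connected. Suppressing the nonboundary nodes of degree 2 now leaves $O(k)$ edges. ∎

For **2NCON**, if $X$ has exactly two boundary nodes, this skeleton is the single edge joining them.

### 3.2. Few Partial Solutions Suffice

The next lemma applies the rank-based method of Bodlaender et al. (2015). Its determinant test is modeled on the convex embeddings of Linial, Lovász and Wigderson (1988) and on the matroid description of rooted connectivity of Frank (2009). It serves only to make our size bound single-exponential.

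**Lemma 3.** *There is a family of at most $256^k$ partial solutions with the following property. Whenever $(F,X)$ is a partial solution and $X\cup D$ is 2-connected for an outer graph $D$, the family contains some $(F',X')$ such that $c(F')\le c(F)$, the graphs $X'$ and $X$ have the same boundary nodes, and $X'\cup D$ is 2-connected.*

**Proof.** We begin with **2NCON**. Let $G$ be a graph with at least three nodes and an edge $st$. In a *selection*, each node $v\ne s,t$ chooses two of its edges. Give every node $u$ an indeterminate $\tau_u$. Give every $v\ne s,t$ an affine function $\psi_v(\tau)$ with two unknown coefficients, and put $\psi_s=\psi_t=0$. For each edge $vu$ chosen by $v$, write the equation

$$\psi_v(\tau_u)=\psi_u(\tau_u).\tag{3}$$

This is a square homogeneous system. We claim that $G$ is 2-connected if and only if some selection has a nonzero determinant.

Suppose that $G$ is 2-connected. Its nodes can be numbered so that $s$ is first, $t$ is last, and every other node has an earlier and a later neighbor (Lempel, Even and Cederbaum 1967). Choose edges to two such neighbors, and substitute the numbers for the $\tau_u$. By (3), each value $\psi_v(\tau_v)$ is a proper convex combination of the corresponding values at the two neighbors. The maximum and the minimum of these values are therefore both attained at $t$, so all of them vanish. Each $\psi_v$ then has two distinct zeros and vanishes too. Hence the determinant is nonzero.

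Suppose that $G$ is not 2-connected. There are a node $z$ and a nonempty node set $W$ avoiding $s,t,z$, all of whose neighbors lie in $W\cup\{z\}$. In any selection, the $2|W|$ equations chosen by $W$ involve only the $2|W|$ coefficients of the differences $\psi_v-\psi_z$, $v\in W$. They have the nonzero solution in which every difference is $\tau-\tau_z$. So they are linearly dependent, which proves the claim.

Apply the claim to $G=X\cup D$. After subdividing, we may take $st$ to be an edge of $D$ with $s,t\notin B$. The *inner part* of a selection consists of its choices of edges of $X$. Its *state* records, for each boundary node, whether it lies on $X$ and, if so, how many edges of $X$ it chooses. There are at most $4^k$ states.

List first the columns of the interior nodes of $X$, and then those of its boundary nodes. Expand the determinant along the inner rows. The other rows vanish in the interior columns, so the expansion has the form $\sum_J p_Jq_J$, where $J$ ranges over sets of boundary columns. Here $p_J$ is the minor of the inner rows on the interior columns and $J$, or 0 if the sizes do not match. The signed complementary minor $q_J$ depends only on $J$, the state and the choices in $D$. The vector $p$ has at most $4^k$ entries.

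For each state, list all partial solutions with all their inner parts of that state, in order of increasing $c(F)$. Keep those whose vector $p$ is not spanned, over the field of rational functions, by earlier vectors. At most $16^k$ are kept in total.

If $X\cup D$ is 2-connected, some selection has $\sum p_Jq_J\ne0$. Its vector $p$ is a combination of kept vectors of the same state and no greater cost. One of these, say $p'$, has $\sum p'_Jq_J\ne0$. Its inner part and the same choices in $D$ form a selection for $X'\cup D$, so $X'\cup D$ is 2-connected.

For **2ECON**, form $G^*$ from a graph $G$ as follows. Replace each node by two adjacent twins, and each edge by a node adjacent to the four twins of its ends. Then $G$ is connected and bridgeless if and only if $G^*$ is connected and has no articulation node. The preceding argument applies to the graphs $X^*$, with weights $c(F)$ and $2k$ boundary nodes, and keeps at most $16^{2k}$ of them. ∎

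### 3.3. Proof of Theorem 1

For the upper bound, let $(F_i,X_i)$ be the family of Lemma 3. Let $\Gamma$ be the switch with $U=B$ and $M=L$, whose options are skeletons of the $X_i$ and whose weights are $c(F_i)$. Put $\gamma=-\sigma$. The graph $\Gamma$ has $O(k\,256^k)$ edges.

To prove (A), let $C$ be the maximal core of $N$ and put $D=C\cap K$. Lemmas 2 and 3 give an $i$ with $c(F_i)\le c(N\cap H)$ such that $E_i\cup D$ is a core of $N'=E_i\cup(N\cap K)$.

To prove (B), note that Lemma 1 gives $N'\cap\Gamma=E_i$ for some $i$, and that a core of $N'$ has the form $E_i\cup D$. By Lemma 2, $X_i\cup D$ is a core of $N=F_i\cup(N'\cap K)$.

In both directions the new network is feasible. Either there is no node of type 1, or the core contains $B$ and both halves join their nodes of type 1 to $B$.

For the lower bound, give all nodes type 2 and write $B=\{u,v\}\cup B'$. Let $Y$ range over the $m$ subsets of $B'$ of size $\lfloor(k-2)/2\rfloor$. Let $S_Y$ be a cycle on $\{u,v\}\cup Y$. Let $K_Y$ consist of a zero cost cycle on $\{u,v\}\cup(B'\setminus Y)$ and one interior node. The union $S_{Y'}\cup K_Y$ covers $B$ only if $Y'=Y$, and then it is 2-connected.

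Let $H$ be the switch with options $S_Y$, weights $w_Y$ and $M>\max w_Y$. Then $\operatorname{opt}(H\oplus K_Y)=\sigma+w_Y$. Take $L=\sigma+M$, and consider an $L$-gadget with $g$ edges and cost vector $c'$. The incidence vectors of its optimal solutions form a $0/1$ matrix $A$ with

$$w=Ac'+(\gamma-\sigma)\mathbf 1 .$$

If $g+1<m$, then $w$ lies in one of finitely many proper subspaces of $\mathbb R^m$. A nonnegative integer vector $w$ outside all of them forces $g\ge m-1$. This dimension count follows the one used for cuts by Khan et al. (2012). ∎

## 4. GADGETS FOR SMALL ARTICULATION SETS

We now prove the positive statements of Theorem 2. In all these cases $k\le3$, and the graph $X$ of every partial solution misses at most one boundary node. Indeed, $X$ contains a fan to $B$ from an interior node of type 2. This fan has two distinct ends for **2NCON**, and also for **2ECON** when the boundary nodes have degree 1.

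### 4.1. One Boundary Node Is Missed

For each $l\in B$ introduce nodes $x_l,x_l'$ of type 0 and a node $y_l$ of type 1. Add an edge $lx_l$ of cost 0, and edges $y_ll$ and $y_lx_l'$ of cost $M=L$. Let $U$ consist of $B$ and all $x_l,x_l'$.

We assign an option to a partial solution $(F,X)$. If $X$ contains $B$, the option is a skeleton of $X$. Otherwise let $l$ be the missed node, and distinguish three cases.

a. *$F$ contains a path $T$ from $l$ to $X$, meeting $X$ only in its end $a$.* The inner nodes of $T$ are interior. By maximality of the core, $l$ is not on the core, so $r_l\le1$. For **2ECON**, attach $x_l$ to $a$ by two parallel edges. For **2NCON** with $a\notin B$, rename $a$ as $x_l$. The option is a skeleton of this modification of $X$ with respect to $B\cup\{x_l\}$.

b. *There is no such path, but $F$ joins an interior node of type 1 to $l$.* The option is a skeleton of $X$.

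c. *Neither a nor b applies.* The option is a skeleton of $X$ with one edge subdivided by $x_l'$.

This leaves case a for **2NCON** with $a\in B$. We call such partial solutions *pendant* and treat them in Section 4.2.

Up to renaming nodes outside $U$, the number of options is bounded. For each option keep a cheapest partial solution, and use its cost as the weight. Let $\Gamma$ be the resulting switch together with the nodes and edges above, and put $\gamma=-\sigma-kM$.

**Proof of (A) for nonpendant solutions.** Take $N\cap K$, the set $E_i$ of the appropriate option, and all edges $lx_l$. Attach each $y_l$ to $x_l'$ if the option contains $x_l'$, and to $l$ otherwise. By Lemma 2, $E_i$ and the outer part of the maximal core of $N$ form a core.

If the missed node $l$ is joined to the core in $N$, it is still joined to it: through $x_l$ in case a, and through $N\cap K$ in cases b and c. In cases a and b it is indeed joined to the core in $N$. Hence all nodes of type 1, including the $y_l$, are joined to the core. The cost is at most $c(N)-\gamma$.

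**Proof of (B).** Since $c(N')<\sigma+(k+1)M$, each $y_l$ is a leaf of $N'$, and the switch contributes some $E_i$. Let $(F,X)$ be the partial solution kept for this option. We show that $N=F\cup(N'\cap K)$ is feasible.

A core of $N'$ consists of $E_i$, an outer graph $D\subseteq K$ and, in case a, possibly the edge $lx_l$. By Lemma 2, $X\cup D$ or $X\cup D\cup T$, respectively, is a core of $N$.

If the missed node $l$ is joined to the core in $N'$, this happens through $N'\cap K$ or, in case a, through $x_l$. Either way it is joined to the core in $N$. This takes care of the nodes of type 1 in $K$.

Every interior node of type 1 of $H$ is joined by $F$ to $X$ or, in case b, to $l$. In case b the option does not contain $x_l'$. Thus $y_l$ is attached to $l$, and $l$ is joined to the core. So $N$ is feasible, and $c(N)\le c(N')+\gamma$. ∎

This settles the positive statements for **2ECON**, and for **2NCON** with $k\le2$. Note that the proof of (B) for an option of case b works for any partial solution whose $X$ misses $l$.

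### 4.2. Three Boundary Nodes in the 2NCON Problem

Let $B=\{1,2,3\}$. For a pendant solution, $l$ denotes the missed node, $j$ the other end of $T$, and $i$ the third boundary node. We cannot simply attach $l$ to a node $x_l$ between $i$ and $j$, because this would offer an $[i,l]$-path avoiding $j$ that $F$ may lack.

Call a half *split at $j$* if it has no path between the other two boundary nodes that avoids $j$.

**Lemma 4.** *Let $(F,X)$ be pendant and let $N_K$ be an admissible edge set of $K$. Then $F\cup N_K$ is feasible, unless $N_K$ is split at $j$ and contains a $[j,l]$-path.*

**Proof.** Every interior node of $X$ has a fan to $\{i,j\}$ in $X$. In particular, $X$ contains an $[i,j]$-path. If $N_K$ is not split at $j$, then this path, $T$ and a path of $N_K$ form a cycle through $B$, and (1) applies.

Suppose that $N_K$ is split at $j$ and has no $[j,l]$-path. Then it joins $l$ to neither $i$ nor $j$, so its fans end in $i$ and $j$. One of them closes a cycle with the $[i,j]$-path of $X$. All interior nodes of type 2 on both sides have fans to $\{i,j\}$, and $r_l\le1$. So there is a core through $i$ and $j$, and $T$ joins $l$ to it. ∎

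**Lemma 5.** *Let $N_1,N_2$ be edge sets of the two sides, in either order. Let $e=jl$ be an additional edge such that $N_1\cup N_2\cup\{e\}$ is feasible. If $N_1$ is split at $j$ and contains a $[j,l]$-path, then $N_1\cup N_2$ is feasible.*

**Proof.** Deleting $e$ disconnects nothing, so we need only consider a core $C$ that contains $e$. Let $Y$ consist of the edges of $N_1$ with an end in the component of $l$ in $N_1-j$. Then $Y$ contains the $[j,l]$-path and meets the rest of the network only in $j$ and $l$.

If $C$ has no edge in $Y$, replace $e$ by that path. Otherwise $C\cap Y$ contains a $[j,l]$-path, which is either one edge or a fan to $\{j,l\}$. A fan in $C$ to $\{j,l\}$ from an interior node of type 2 on the side of $N_2$ gives a second such path, avoiding $Y$ and $e$. The two paths are internally disjoint, so $C-e$ is 2-connected. ∎

Let $\phi_j$ be the least cost of an admissible edge set of $H$ that is not split at $j$, or $\infty$ if there is none. Number the boundary so that $\phi_1\ge\phi_2,\phi_3$.

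Call a pendant solution *cheap* if $c(F)<\phi_j$. A pendant $F$ is split neither at $i$ nor at $l$, so $c(F)\ge\phi_i,\phi_l$. A cheap solution therefore has $j=1$. We extend the gadget of Section 4.1 in two ways.

1. Each pendant solution that is not cheap receives as its option the path $i,x_l,j$. As before, we keep a cheapest one for each option.
2. Suppose that some cheap solution misses $l\in\{2,3\}$. Let $a_l$ be the least cost of such a solution. Let $n_l$ be the least cost of any partial solution whose $X$ misses $l$, so that $n_l\le a_l<\phi_1$. Add the option consisting of the edge $1i$, with weight $n_l$. Outside the switch, add an edge $e_l=1l$ of cost $a_l-n_l$.

The size is still bounded. Property (A) now holds for pendant solutions as well. We use the option $i,x_l,j$, or the option $1i$ together with $e_l$, and argue as in case a.

To prove (B), let $f(N_K)$ be the least cost of a set $F\subseteq E(H)$ for which $F\cup N_K$ is feasible. As before, $N'$ uses one option, say of weight $w$. Let $Z$ be the set of edges $e_l$ in $N'$. Regard these edges as belonging to the other side, and put $N_K=(N'\cap K)\cup Z$. We first show that

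$$f(N_K)\le w.\tag{4}$$

Section 4.1 proves this for all options except those of item 1. For these, Lemma 4 proves it unless $N_K$ is split at $j$ and contains a $[j,l]$-path.

In that event, the core of $N'$ contains $i$ and has only one edge at $i$ outside $N_K$. Hence $N_K$ joins $i$ to another boundary node. Being split at $j$, it then contains an $[i,l]$-path through $j$. This path and the edge set attaining $\phi_j$ give a cycle through $B$. By (1), $f(N_K)\le\phi_j\le w$, which proves (4).

It remains to show, for every edge set $N_K$ of the other side and each edge $e_l$, that

$$f(N_K)\le f(N_K\cup\{e_l\})+c(e_l).\tag{5}$$

Assume that the right-hand side is finite, and let $(F,X)$ be a partial solution attaining $f(N_K\cup\{e_l\})$. Then $N_K$ is admissible. If $N_K$ is split at 1 and contains a $[1,l]$-path, Lemma 5 gives (5).

Otherwise Lemma 4 gives $f(N_K)\le a_l$, which proves (5) if $c(F)\ge n_l$. So let $c(F)<n_l$. Then $X$ contains $l$. Since $X$ is part of a core, it joins $l$ to another boundary node. Also $c(F)<\phi_1$, so $F$ is split at 1, and therefore contains a $[1,l]$-path. By Lemma 5, $F\cup N_K$ is feasible, and (5) follows.

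Applying (5) to each edge of $Z$, and then (4), gives $f(N'\cap K)\le w+c(Z)$. This is (B). ∎

**Remark.** If $H$ itself is 2-connected, the gadgets of Sections 3 and 4 can be made exact for all values. Take $M>c(H)$. For any feasible $N'$, the network $E(H)\cup(N'\cap K)$ is feasible by (1). This proves (B) also when the switch or the nodes $y_l$ pay an extra $M$.

## 5. SIDES WITHOUT SMALL GADGETS

It suffices to treat the smallest $k$ in each negative statement. For larger $k$, move interior nodes of type 1 of our examples to the boundary. A gadget for the new side is also one for the old side, as is seen by leaving these nodes isolated in $K$.

All sides $K$ in this section have zero costs. Let $\Gamma$ be an $L$-gadget for the side $H$ under discussion. A set $F\subseteq E(\Gamma)$ *serves* $K$ if $F\cup E(K)$ is feasible, and its *value* is $c(F)+\gamma$. By (2), the least value of a set serving $K$ equals $\operatorname{opt}(H\oplus K)$ if this optimum is below $L$, and is at least $L$ otherwise.

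### 5.1. The Steiner Tree Problem

Take boundary nodes $b_1,b_2,b_3$ and two paths

$$P=b_1p_1\cdots p_nb_2,\qquad Q=b_1q_1\cdots q_nb_3$$

with unit costs and inner nodes of type 0. For $j=1,\dots,n$, join a node $t_j$ of type 1 to $p_j$ and $q_j$ by edges of cost $2n+2$. Put $\beta=n(2n+2)+n$ and $L=\beta+n+2$.

Consider an edge set that joins all $t_j$ to the boundary. If some $t_j$ has degree 2, or if the set contains both $P$ and $Q$, it costs at least $L$. If all $t_j$ are leaves, their $n$ distinct neighbors need at least $n$ path edges to reach the boundary. So the cost is always at least $\beta$. The set $F_P$, consisting of $P$ and all edges $t_jp_j$, costs $\beta+1$. So does the analogous set $F_Q$.

**Proof of Theorem 3a.** Give the boundary nodes type 1. Let $K$ consist of one interior node of type 1 attached to $b_3$, and some edges of the triangle on $B$. The optimum is at least $L$ with no triangle edge, at most $\beta+1$ with any one, and at least $\beta$ with all three.

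Fix $i$, and let $F$ of value at most $\beta+1$ serve the side whose only triangle edge avoids $b_i$. Then $F$ contains a path from $b_i$ to another boundary node. Deleting any edge of this path leaves a set that serves the full triangle. So each edge of the path costs at most 1.

The edges of $\Gamma$ of cost at most 1 thus join each boundary node to another one, and hence join all three. Adding them to $F$ gives a set that serves the side with no triangle edge. Its value is at least $L$, so $\Gamma$ has at least $n+1$ edges. ∎

### 5.2. Node Types 0, 1 and 2

**Proof of the negative statements of Theorem 2.** Use the same graph and the same $L$, but give $b_2$ type 0. For **2NCON**, add a boundary node $b_4$ of type 1. For **2ECON**, put $b_4=b_3$. Add an interior node $t$ of type 2 with zero cost edges $tb_3$ and $tb_4$.

Table I lists five sides, in which $s,s'$ have type 2 and $y$ has type 1.

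**Table I.** Test Sides for Theorem 2

| Side | Edges | Optimum with $H$ |
|---|---|---|
| $K_1$ | $sb_3,\ sb_4$ | $\le\beta+1$ |
| $K_2$ | those of $K_1$, and $yb_2$ | $\ge L$ |
| $K_3$ | those of $K_2$, and $b_1b_3$ | $\le\beta+1$ |
| $K_4$ | those of $K_3$, and $b_2b_3$ | $\ge\beta$ |
| $K_5$ (**2NCON**) | those of $K_3$, and $b_2s',\ s'b_3$ | $\ge L$ |
| $K_5$ (**2ECON**) | $b_2s',\ s's,\ sb_3,\ sb_1$ | $\ge L$ |

The upper bounds come from $F_Q$ and $F_P$, respectively, with the two edges at $t$. In a network of cost below $L$, all $t_j$ are leaves, and $P$ or $Q$ is incomplete. With $K_2$, the node $y$ is then cut off. With $K_5$, an incomplete $P$ leaves $s'$ on no cycle. An incomplete $Q$ makes $b_3$ separate $s'$ from $t$ for **2NCON**, and makes $sb_3$ a bridge between $s$ and $t$ for **2ECON**. This verifies the table.

Let $F$ of value at most $\beta+1$ serve $K_3$, and let $C$ be a core of $F\cup E(K_3)$. The core contains $b_3$ and $b_4$. Because of $y$, the set $F$ contains a path $T$ from $b_2$ to another boundary node, with no boundary node in between. We claim that $T$ has no edge of $C$. Note that $F$ cannot serve $K_5$.

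For **2NCON**, suppose that $T$ has an edge of $C$. Then the first node $v$ of $C$ on $T$ is not $b_3$. The path from $b_3$ through $s'$ and $b_2$ along $T$ to $v$ can be added to $C$. So $F$ serves $K_5$, a contradiction.

For **2ECON**, suppose that $F$ contains a $[b_2,b_3]$-path. With the path $b_3ss'b_2$ it forms a cycle in $F\cup E(K_5)$. After this cycle is contracted, the edge $sb_1$ plays the role that $b_1b_3$ has in $K_3$. Hence $F$ serves $K_5$, a contradiction. The component of $b_2$ in $F$ therefore avoids $b_3$. It is separated from $s$ by the bridge $b_1b_3$ and has no edge of $C$. This proves the claim.

Deleting any edge of $T$ from $F$ thus leaves a set that serves $K_4$. So every edge of $T$ costs at most 1.

Finally, let $F'$ of value at most $\beta+1$ serve $K_1$. The path $T$ joins $b_2$ to a node of type 1, so $F'\cup T$ serves $K_2$. Therefore $c(T)\ge n+1$, and $T$ has at least $n+1$ edges. ∎

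### 5.3. Node Types 1 and 2

When every node has to be connected, a long cheap path no longer gives an obstruction by connectivity alone, since a few of its edges suffice to join its ends. We use two disjoint paths instead.

**Proof of Theorem 3b.** Let $n\ge3$. Take boundary nodes $b_1,\dots,b_6$ and nodes $p_j,q_j$, $j=1,\dots,n$, all of type 1, and let $U$ be the set of all these nodes. The side $H$ contains the unit cost paths

$$P=b_1p_1\cdots p_nb_2,\qquad Q=b_3q_1\cdots q_nb_4 .$$

It also contains the switch on $U$ with $M=4n$ and two options. The first is the edge $b_5b_6$, with weight 0. The second is the path $b_1p_1q_1p_2q_2\cdots p_nq_nb_4$, with weight $3n$. Thus $H$ has $O(n)$ edges. Put $L=\sigma+4n$. We subtract $\sigma$ from all optima and values below.

For $J\subseteq\{1,2,3,4\}$, let $K(J)$ have a node $s$ of type 2, a node $y$ of type 1, and the edges $sb_5$, $sb_6$, $sy$ and $yb_j$ for $j\in J$. Let $K^*$ be $K(\{1,2,3,4\})$ with $y$ raised to type 2. Lemma 1 gives the following bounds.

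- With $K(\{1,3\})$, the optimum is at most $2n+2<3n$, by $E_1\cup P\cup Q$.
- With $K(\{1,2,3,4\})$, it is at least $2n$. Indeed, with $E_1$ the $2n$ nodes $p_j,q_j$ must reach the boundary along $P$ and $Q$.
- With $K(\{1,2\})$, $K(\{3,4\})$ or $K^*$, it is at least $3n$. Indeed, with $E_1$ a boundary node is cut off in the first two cases, and $sy$ is a bridge in the third.

Let $F$ of value at most $2n+2$ serve $K(\{1,3\})$, with core $C$. Since $F$ does not serve $K^*$, the node $y$ is not on $C$, so $b_5$ and $b_6$ are. If $F$ joined some $b_j$, $j\le4$, to $\{b_5,b_6\}$, a path from $s$ through $y$ and $b_j$ could be added to $C$, and $F$ would serve $K^*$. Hence the components of $F$ containing $b_1,\dots,b_4$ lie beyond the bridge $sy$ and avoid $C$.

It follows that $F$ serves $K(J)$ exactly when each of these components contains some $b_j$ with $j\in J$. This holds for $\{1,3\}$ and fails for $\{1,2\}$ and $\{3,4\}$. So there are two components, one containing $b_1,b_2$ and the other $b_3,b_4$. They contain a $[b_1,b_2]$-path $P'$ and a $[b_3,b_4]$-path $Q'$, which are disjoint. Deleting any one edge of these paths leaves a set that serves $K(\{1,2,3,4\})$. Each such edge therefore costs at most 2.

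Now let $K'$ consist of the paths $b_1s_1b_3$ and $b_2s_2b_4$, with $s_1,s_2$ of type 2, and a node $y'$ of type 1 adjacent to $b_1,b_5,b_6$. Let $K''$ be $K'$ with the edges $b_1b_2$ and $b_3b_4$ added. With $K''$, the optimum is at most $3n$, by $E_2$.

With $K'$, the optimum is at least $4n$. If $E_1$ is used, then $y'b_1$ is a bridge between nodes of type 2. If $E_2$ is used, each subdivided edge $p_jq_j$ must lie on a cycle. This requires the edge of $P$ following $p_j$ or the edge of $Q$ preceding $q_j$, so at least $n$ unit cost edges are needed.

Let $F'$ of value at most $3n$ serve $K''$. We claim that $F'\cup P'\cup Q'$ serves $K'$. The paths $P',Q'$ and the two paths of $K'$ form a cycle through $s_1,s_2,b_1,\dots,b_4$. A core of $F'\cup E(K'')$ contains $b_1,\dots,b_4$, so every node of type 2 of $\Gamma$ has a fan to these four nodes. Such a fan uses neither $b_1b_2$ nor $b_3b_4$. The cycle and the fans therefore form a core. The nodes of type 1 stay joined to it, because $P'$ and $Q'$ replace the two missing edges.

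Consequently $c(P')+c(Q')\ge n$, and $\Gamma$ has at least $n/2$ edges. ∎
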